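# COMPLETE CONSISTENCY IN REARRANGEMENT-INVARIANT NORMS FOR THE WEIGHTED LINEAR ESTIMATOR OF NONPARAMETRIC REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted linear estimator in fixed design regression. The weights are $O(n^{-1/p})$ and have bounded absolute sum, uniformly in $x$. The errors are centered, extended negatively dependent and stochastically dominated by $X$. Wang et al. (2021) obtained complete consistency at a single point when $E|X|^{1+p}<\infty$. We treat every rearrangement-invariant norm and every bounded regularly varying rate of larger order than $(n^{-1/p}\log n)^{1/2}$. We find a condition on $X$ that is necessary and sufficient for all such estimators with negligible bias to be completely consistent in the given norm at the given rate. For $p>1$, the condition $E|X|^{1+p}<\infty$ guarantees consistency exactly in those norms whose fundamental function $\varphi$ satisfies $\int_0^1\varphi(s)^{1+p}s^{-2}ds<\infty$. In particular, it does so in $L^q$ if and only if $q<1+p$. We also give exact criteria for $L^q$ norms, exponential Orlicz norms and the nearest neighbor estimator when $p>1$, and for the uniform norm under an entropy bound.

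*Mathematics subject classification (2020):* 62G20, 60F15, 46E30.

*Keywords and phrases:* Nonparametric regression model, complete consistency, END random variables, rearrangement-invariant norm, nearest neighbor estimator.

## 1. Introduction

Suppose that we observe

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\quad i=1,\dots,n,\ n\ge1. \tag{1.1}$$

Here the $x_{ni}$ are nonrandom points of a compact set $A\subset\mathbb R^d$, the Borel function $g$ is unknown, and the $\varepsilon_{ni}$ are random errors. Given Borel weight functions $W_{ni}$, one estimates $g$ by

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni},\quad x\in A. \tag{1.2}$$

This estimator goes back to Stone (1977) and, for fixed designs, to Georgiev (1985). Its complete consistency at a given point has been studied under many kinds of dependence, typically for weights of size $O(n^{-1/p})$ with bounded absolute sum. For extended negatively dependent (END) errors, Wang et al. (2015) assumed a moment of order $2p$, Yang et al. (2018) obtained convergence rates, and Wang et al. (2021, Theorem 3.1) assumed only a moment of order $1+p$. For widely orthant dependent (WOD) variables, Chen and Sung (2021) proved complete convergence theorems for weighted sums, and Chen et al. (2023) obtained the complete consistency of (1.2).

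Norms of $g_n-g$ lead to sums of random functions. For independent summands in a Banach space, Hu et al. (1999, 2003) derived complete convergence from moment conditions together with convergence in probability, which they assume. Goldenshluger and Lepski (2011) gave upper bounds for $L^q$ norms of regression-type processes with independent errors.

We use the following two notions. The second is due to Liu (2009).

**DEFINITION 1.1.** The array $\{\varepsilon_{ni}\}$ is *stochastically dominated* by $X$ if, for some constant $C_0$, we have $P(|\varepsilon_{ni}|>y)\le C_0P(|X|>y)$ for all $y\ge0$ and all $n,i$.

**DEFINITION 1.2.** Random variables $X_1,\dots,X_n$ are *END with constant $M$* if, for all real $y_1,\dots,y_n$,

$$P\Big(\bigcap_i\{X_i>y_i\}\Big)\le M\prod_iP(X_i>y_i),\qquad P\Big(\bigcap_i\{X_i\le y_i\}\Big)\le M\prod_iP(X_i\le y_i).$$

We let the constant of the $n$th row grow polynomially in $n$. Thus WOD errors with polynomial dominating coefficients are covered as well.

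This paper passes from consistency at one point to consistency of the whole curve, measured in any rearrangement-invariant norm with respect to any probability measure on $A$. Theorem 3.1 gives a necessary and sufficient condition on $X$, for the weights and rates described in the abstract. The condition has two parts. The first controls the effect of one large error. The second controls the joint effect of many moderate errors, and matters only for norms close to $L^\infty$.

The theorem of Wang et al. (2021) is the case of a Dirac measure. Corollary 3.3 shows that their moment condition yields much more, and for $p>1$ it identifies exactly the norms for which that condition suffices. To our knowledge, these characterizations are new even for independent errors. Necessity always refers to the whole class of weights, except in Theorem 3.8, which concerns one specific estimator.

Several tools are classical. Discarding a bounded number of large summands is an idea of Erdős (1949), also used by Wang et al. (2021). The functional $B_n$ below is in the spirit of the variational formulas of Montgomery-Smith (1990) and Gluskin and Kwapień (1995) for sums of independent variables. The lower bound uses the change of measure argument of large deviation theory.

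Section 2 contains the lemmas. The results and an example are in Section 3, and the proofs of the results are in Section 4.

Throughout, $p\ge1$ is fixed, $E|X|<\infty$, and

$$k=k_n=n^{1/p},\qquad D=D_n=n/k_n.$$

The letters $C,c$ stand for positive constants independent of $n$. We write $I(\cdot)$ for an indicator, $y^\pm=\max(\pm y,0)$, and $\pi_a(y)=\max(-a,\min(y,a))$. A sequence $Z_n$ tends to $0$ *completely* if $\sum_nP(|Z_n|>\varepsilon)<\infty$ for all $\varepsilon>0$. A *rate* is a positive, bounded, regularly varying sequence $r_n$ such that

$$\sqrt{(\log n)/k_n}=o(r_n). \tag{1.3}$$

The choice $r_n=1$ corresponds to plain consistency.

## 2. Preliminaries

The first lemma is the standard product inequality for END variables; see Liu (2009).

**LEMMA 2.1.** *Let $X_1,\dots,X_n$ be END with constant $M$, and let $f_1,\dots,f_n$ be all nondecreasing or all nonincreasing. Then the $f_i(X_i)$ are END with constant $M$. If also $f_i\ge0$, then $E\prod_if_i(X_i)\le M\prod_iEf_i(X_i)$.*

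Let $\mathcal E$ be a rearrangement-invariant Banach function space on $(0,1)$, normalized so that $\|1\|_{\mathcal E}=1$. Lebesgue, Lorentz and Orlicz spaces are examples. Its *fundamental function* is $\varphi(s)=\|I_{(0,s)}\|_{\mathcal E}$. For a Borel probability measure $\mu$ on $A$ and a Borel function $h$, put

$$h^*(s)=\inf\{y\ge0:\mu(|h|>y)\le s\},\qquad \|h\|=\|h^*\|_{\mathcal E}.$$

The next facts are in Bennett and Sharpley (1988, Chapters 1 and 2). Part (ii) is a case of the Hardy–Littlewood–Pólya principle, and (iii) follows from the Lorentz–Luxemburg theorem.

**LEMMA 2.2.** *(i) $\|\cdot\|$ is a norm modulo $\mu$-null functions, and $\|h\|\le\sup|h|$.*

*(ii) If $0\le h\le1$ and $\int h\,d\mu\le s\le1$, then $\|h\|\le\varphi(s)$.*

*(iii) For $0\le\psi\in\mathcal E$ there is $\chi\ge0$ such that $\int_0^1\psi\chi\ge\frac12\|\psi\|_{\mathcal E}$ and $\int_0^1|v|\chi\le\|v\|_{\mathcal E}$ for all $v\in\mathcal E$.*

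In Lemmas 2.3 and 2.5, $\varepsilon_1,\dots,\varepsilon_n$ are END with constant $M$ and dominated by $X$ with constant $C_0$. Integrating the tails gives $Eh(|\varepsilon_i|)\le C_0Eh(|X|)$ whenever $h$ is continuous and nondecreasing with $h(0)=0$.

**LEMMA 2.3.** *(i) If such a function $h$ is bounded by $v>0$, then for $\ell>0$,*

$$P\Big(\sum_ih(|\varepsilon_i|)>2C_0nEh(|X|)+2v\ell\Big)\le2Me^{-\ell}.$$

*(ii) Let $L\ge1$ be an integer and $\tau>0$. The probability that $|\varepsilon_i|>\tau$ for at least $2L$ of $m$ given indices is at most $2M(C_0mP(|X|>\tau))^L$.*

*Proof.* Since $e^y\le1+2y$ on $[0,1]$, Lemma 2.1 gives

$$E\exp\Big(\sum_ih(\varepsilon_i^\pm)/v\Big)\le M\exp\Big(2\sum_iEh(\varepsilon_i^\pm)/v\Big).$$

Markov's inequality for each sign proves (i). In (ii), some $L$ of the errors all exceed $\tau$ or all lie below $-\tau$. Apply Lemma 2.1 and sum over the choices of these indices. □

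Let $Q(s)=\inf\{y\ge0:P(|X|>y)\le s\}$ for $0<s\le1$. For $t\ge0$ and $0<s<1$, define

$$B_n(t)=\sup\Big\{\int_0^1Qf:\ 0\le f\le D_n,\ \int_0^1f\le1,\ k_n\int_0^1f\log(1+f)\le t\Big\},\qquad b_n(s)=B_n\Big(\log\frac1s\Big). \tag{2.1}$$

The function $y\log(1+y)$ is convex, so $B_n$ is concave. It is also bounded and nondecreasing, with $B_n(0)=0$. Hence $B_n$ is subadditive, and $B_n(at)\le aB_n(t)$ for $a\ge1$.

**LEMMA 2.4.** *(i) If $EX^2<\infty$, then for every $\tau>0$,*

$$B_n(t)\le\sqrt{2tEX^2/k}+2\tau t/k+DE(|X|-\tau)^+.$$

*(ii) For every $t>0$ there are $\alpha\ge0$ and $\theta,u>0$ such that, with $Z=(|X|-\alpha)^+\wedge u$,*

$$\alpha+\theta t/k+E[Z(e^{Z/\theta}-1)]+DE(|X|-\alpha-u)^+\le2B_n(t)+2/k.$$

*(iii) For $\alpha=Q(1/D)$ we have $\alpha+DE(|X|-\alpha)^+\le B_n(n)$.*

*Proof.* (i) Every $f$ allowed in (2.1) satisfies

$$\int\min(f,f^2)\le2t/k. \tag{2.2}$$

Now use $\int Qf\le\int_{\{f\le1\}}Qf+\tau\int_{\{f>1\}}f+D\int(Q-\tau)^+$ and the Cauchy–Schwarz inequality.

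(ii) The function

$$(y,z)\mapsto\sup\Big\{\int Qf:\ 0\le f\le D,\ \int f\le y,\ \int f\log(1+f)\le z\Big\}$$

is finite, concave and nondecreasing on $[0,\infty)^2$. It therefore has a supergradient $(\alpha,\theta_0)$ with nonnegative entries at $(1,t/k)$. Put $\theta=2\theta_0+2/t$. Then every measurable $f$ with $0\le f\le D$ satisfies

$$\alpha+\frac{\theta t}{2k}+\int\Big[(Q-\alpha)f-\frac\theta2f\log(1+f)\Big]\le B_n(t)+\frac1k.$$

Take $u=\theta\log(1+D)$, $z=(Q-\alpha)^+\wedge u$ and $f=e^{z/\theta}-1$. The integrand becomes $\frac12z(e^{z/\theta}-1)+D(Q-\alpha-u)^+$, and (ii) follows.

(iii) The left side equals $\int Qf$ for $f=DI_{(0,1/D)}$. This $f$ is allowed for $t=n$ because $k\log(1+D)\le n$. □

The next lemma is the main upper estimate. It bounds the whole rearrangement of a truncated sum, and so it applies to all norms at once.

**LEMMA 2.5.** *Suppose that $0\le W_i(x)\le1/k$ and $\sum_iW_i(x)\le1$ on $A$. Let $\tau,\ell\ge1$, and put*

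$$\varepsilon_i'=\pi_\tau(\varepsilon_i),\qquad T(x)=\sum_iW_i(x)(\varepsilon_i'-E\varepsilon_i').$$

*For every $\mu$, with probability at least $1-6nMe^{-\ell}$,*

$$T^*(s)\le C\{b_n(s)+B_n(\ell)+\tau\ell/k\}\quad\text{for all }0<s<1.$$

*The constant $C$ depends only on $C_0$.*

*Proof.* Fix $j\in\{1,\dots,n\}$, and take $\alpha,\theta,u,Z$ from Lemma 2.4(ii) with $t=j+\ell$. Write $\varepsilon_i'=\pi_\alpha(\varepsilon_i')+U_i+V_i$, where

$$U_i=\pi_{\alpha+u}(\varepsilon_i')-\pi_\alpha(\varepsilon_i'),\qquad V_i=\varepsilon_i'-\pi_{\alpha+u}(\varepsilon_i').$$

The terms $\pi_\alpha(\varepsilon_i')$ contribute at most $2\alpha$ to $|T(x)|$.

Since $|V_i|=(|\varepsilon_i|\wedge\tau-\alpha-u)^+$, Lemma 2.3(i) shows that, with probability at least $1-2Me^{-\ell}$,

$$\sup_x\Big|\sum_iW_i(x)(V_i-EV_i)\Big|\le\frac1k\sum_i(|V_i|+E|V_i|)\le3C_0DE(|X|-\alpha-u)^++\frac{2\tau\ell}k. \tag{2.3}$$

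Each $U_i$ is a nondecreasing function of $\varepsilon_i$, and $|U_i|\le(|\varepsilon_i|-\alpha)^+\wedge u$. Every bounded random variable $Y$ satisfies

$$\log Ee^{Y-EY}\le E(e^Y-1-Y)\le E[|Y|(e^{|Y|}-1)].$$

Apply this to $Y=\pm kW_i(x)U_i/\theta$, and put $R=E[Z(e^{Z/\theta}-1)]$. As $kW_i\le1$ and $\sum_iW_i\le1$, Lemma 2.1 gives

$$E\exp\Big(\pm\frac k\theta\sum_iW_i(x)(U_i-EU_i)\Big)\le Me^{C_0kR/\theta}.$$

Thus, for each $x$, the event $|\sum_iW_i(x)(U_i-EU_i)|>C_0R+\theta t/k$ has probability at most $2Me^{-j-\ell}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2Me^{-\ell}$ the set of such $x$ has $\mu$-measure at most $e^{-j}$.

Combining the three parts with Lemma 2.4(ii), we get

$$T^*(e^{-j})\le C\{B_n(j+\ell)+\tau\ell/k\} \tag{2.4}$$

with probability at least $1-4Me^{-\ell}$.

Next use the same decomposition with $\alpha=Q(1/D)$ and $u=0$, so that $U_i=0$. By (2.3) and Lemma 2.4(iii), we have $\sup_x|T(x)|\le C\{B_n(n)+\tau\ell/k\}$ with probability at least $1-2Me^{-\ell}$. This covers $s<e^{-n}$. For $s\ge e^{-n}$, use (2.4) with $j=\lceil\log(1/s)\rceil$, and note that $B_n(j+\ell)\le b_n(s)+2B_n(\ell)$. A union bound completes the proof. □

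The last lemma provides a truncation level.

**LEMMA 2.6.** *Let $r_n$ be a rate with $\sum_nk_nP(|X|>k_nr_n)<\infty$. Then $EX^2<\infty$, and there are $\eta>0$ and $\tau=\tau_n\ge1$ such that*

$$nP(|X|>\tau)=O(n^{-\eta}),\qquad nE(|X|-\tau)^+=O(\tau),\qquad \tau/k=O(n^{-\eta}r_n).$$

*Moreover, $B_n(\log n)=o(r_n)$, and $B_n(t)\le C\delta_n(1+t)$ for all $t\ge0$, where $\delta_n=k^{-1/2}+\tau/k=o(r_n)$.*

*Proof.* For $u\ge0$, $v>0$ and any random variable $Y$,

$$\sum_nn^uP(|Y|>n^v)\le E|Y|^{(1+u)/v},\quad\text{and the two sides are finite together.} \tag{2.5}$$

Since $r_n$ is bounded, (2.5) gives $E|X|^{1+p}<\infty$. The sequence $k_nr_n$ is regularly varying with some index $a\in[1/(2p),1/p]$. So (2.5) also gives $E|X|^\rho<\infty$ for all $0<\rho<(1+1/p)/a$.

Choose such a $\rho$ with $\rho>1/a\ge1$. Then choose $v\in(1/\rho,a)$ and set $\tau=n^v$. The first two estimates follow from Markov's inequality, and the third from $v<a$. The bounds on $B_n$ follow from Lemma 2.4(i) and (1.3). □

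## 3. Main results and an example

### 3.1. Main results

We impose the following assumptions.

$(A_1)$ $\sup_x\sum_{i}|W_{ni}(x)|=O(1)$ and $\sup_x\max_i|W_{ni}(x)|=O(n^{-1/p})$.

$(A_2)$ The errors have mean zero and are stochastically dominated by $X$. The $n$th row is END with constant $M_n=O(n^\lambda)$ for some $\lambda\ge0$.

$(A_3)$ $\|Eg_n-g\|=o(r_n)$.

Condition $(A_3)$ is deterministic. For $r_n=1$, it holds in every norm if $g$ is continuous, $(A_1)$ holds, and, uniformly in $x$, $\sum_iW_{ni}(x)\to1$ and $\sum_i|W_{ni}(x)|I(|x_{ni}-x|>a)\to0$ for each $a>0$.

For $\varepsilon>0$, put

$$J_n(\varepsilon)=\sup_{k_n/n\le s\le1}\ \frac{k_n}s\,P\big(|X|\varphi(s)>\varepsilon k_nr_n\big).$$

**THEOREM 3.1.** *Let $p\ge1$, let $\mathcal E$ be a rearrangement-invariant space as in Section 2, and let $r_n$ be a rate. The following statements are equivalent.*

*(i) For every model (1.1), all weights and every probability measure $\mu$ satisfying $(A_1)$–$(A_3)$,*

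$$r_n^{-1}\|g_n-g\|\to0\quad\text{completely}. \tag{3.1}$$

*(ii) Relation (3.1) holds for all nonnegative weights with sum one that satisfy $(A_1)$, when $A=[0,1]$, $\mu$ is Lebesgue measure, $g=0$, and the errors are independent and symmetric with $|\varepsilon_{ni}|$ distributed as $|X|$.*

*(iii) Both of the following conditions hold:*

$$\sum_{n=1}^\infty J_n(\varepsilon)<\infty\quad\text{for all }\varepsilon>0, \tag{3.2}$$

$$\|b_n\|_{\mathcal E}=o(r_n). \tag{3.3}$$

*If the function $\log(e/s)$ belongs to $\mathcal E$, then (3.3) follows from (3.2).*

We call $X$ *admissible* for $(\mathcal E,r_n)$ when these statements hold.

**REMARK 3.2.** Restriction (1.3) is unavoidable even for independent normal errors. Take $\lfloor k_n\rfloor$ equal weights that do not depend on $x$, and suppose that $k_nr_n^2=O(\log n)$ along a subsequence $n_j$. By regular variation, the same bound holds for $n_j/2\le n\le n_j$. For small $\varepsilon$ and large $j$, the deviation probabilities in these blocks are at least $n^{-1/2}$, so (3.1) fails.

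We first determine how far the moment condition of Wang et al. (2021) reaches.

**COROLLARY 3.3.** *Let $r_n=1$. If*

$$\int_0^1\varphi(s)^{1+p}s^{-2}\,ds<\infty, \tag{3.4}$$

*then $X$ is admissible if and only if $E|X|^{1+p}<\infty$. If $p>1$ and (3.4) fails, then some $X$ with $E|X|^{1+p}<\infty$ is not admissible.*

**REMARK 3.4.** Take $\mathcal E=L^1$ and $\lambda=0$, and let $\mu$ be the Dirac measure at a continuity point $x$ of $g$. Then $\|h\|=|h(x)|$, and the weights may be set to zero away from $x$. The weight assumptions of Wang et al. (2021) give $(A_1)$ and $Eg_n(x)\to g(x)$. So Corollary 3.3 contains their Theorem 3.1. It also shows that, under $(A_1)$–$(A_3)$, the same moment gives $\int|g_n-g|^qd\mu\to0$ completely for every $\mu$ and every $1\le q<1+p$.

In the scale of $L^q$ spaces, the criterion changes form at a critical exponent.

**COROLLARY 3.5.** *Let $p>1$, $1\le q<\infty$ and $0\le\gamma<1/(2p)$. Put $q_0=(1+p)/(1-p\gamma)$. Then $X$ is admissible for $(L^q,n^{-\gamma})$ if and only if*

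$$\begin{cases}E|X|^{q_0}<\infty,&\text{when }q<q_0,\\[1mm] \displaystyle\sum_{j=1}^\infty2^j\sup_{2^j\le\log y\le2^{j+1}}y^{q}P(|X|>y)<\infty,&\text{when }q=q_0,\\[1mm] E|X|^{2pq/(q(1-p\gamma)+p-1)}<\infty,&\text{when }q>q_0.\end{cases}$$

There is a second transition among the exponential Orlicz spaces, beyond which (3.3) is the deciding condition. The norm of $\exp L^\beta$ is equivalent to $\sup_sh^*(s)\log^{-1/\beta}(e/s)$.

**COROLLARY 3.6.** *Let $p>1$, $\beta>0$ and $\beta_0=2p/(p-1)$. If $\beta\le\beta_0$, then $X$ is admissible for $(\exp L^\beta,1)$ if and only if*

$$E\frac{|X|^{2p}}{\log^{2p/\beta}(e+|X|)}<\infty. \tag{3.5}$$

*If $\beta>\beta_0$, then $X$ is admissible if and only if*

$$P(|X|>y)=o\big(y^{-\beta(p-1)}\log^{p-1}y\big)\quad\text{as }y\to\infty. \tag{3.6}$$

For $\mathcal E=L^\infty$, condition (3.3) forces $X=0$. Uniform consistency therefore needs a restriction on the complexity of the weights. Let $N_n\ge n$ be given integers.

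$(A_4)$ The set $\{(W_{n1}(x),\dots,W_{nn}(x)):x\in A\}$ is covered by at most $N_n$ balls of $\ell^1$-radius $1/k_n$ with centers in the set.

**THEOREM 3.7.** *Let $p\ge1$ and let $r_n$ be a rate. In statements (i) and (ii) of Theorem 3.1 and in $(A_3)$, take $\|h\|=\sup_A|h|$, and allow only weights that satisfy $(A_4)$. Then each of the two statements is equivalent to*

$$\sum_{n=1}^\infty nP(|X|>\varepsilon k_nr_n)<\infty\ \text{ for all }\varepsilon>0,\quad\text{and}\quad B_n(\log N_n)=o(r_n). \tag{3.7}$$

If $N_n$ grows polynomially, Lemma 2.6 makes the second condition redundant. This is the case for weights with polynomially growing Lipschitz constants. For $r_n=1$ the criterion is then $E|X|^{2p}<\infty$. So the moment used by Wang et al. (2015) at one point is exactly the moment for uniform consistency in this class.

We finally apply the method to the nearest neighbor estimator. Let $A=[0,1]$ and $x_{ni}=i/n$. Give weight $1/\lfloor k_n\rfloor$ to each of the $\lfloor k_n\rfloor$ design points closest to $x$, breaking ties by the smaller index.

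**THEOREM 3.8.** *Let $p>1$, $1\le q<\infty$ and $\rho=2pq/(p+q-1)$. Suppose that $g$ is continuous and $(A_2)$ holds. If $E|X|^\rho<\infty$, then the nearest neighbor estimator satisfies*

$$\int_0^1|g_n(x)-g(x)|^qdx\to0\quad\text{completely}.$$

*If the errors are independent and symmetric with $|\varepsilon_{ni}|$ distributed as $|X|$, then $E|X|^\rho<\infty$ is also necessary.*

For $q>1+p$, this estimator thus attains the worst case of Corollary 3.5 with $\gamma=0$. For $q=1$, a finite variance suffices for every $p>1$.

### 3.2. An example

Table 1 lists the exact conditions for $p=2$ and $r_n=1$.

*Table 1: Exact conditions for weights of order $n^{-1/2}$.*

| Norm | Condition on $X$ |
|---|---|
| $L^q$, $1\le q<3$ | $E\lvert X\rvert^3<\infty$ |
| $L^3$ | the series in Corollary 3.5 converges |
| $L^q$, $3<q<\infty$ | $E\lvert X\rvert^{4q/(q+1)}<\infty$ |
| $\exp L^\beta$, $\beta\le4$ | $E[X^4\log^{-4/\beta}(e+\lvert X\rvert)]<\infty$ |
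| $\exp L^\beta$, $\beta>4$ | $P(\lvert X\rvert>y)=o(y^{-\beta}\log y)$ |
| uniform, $N_n$ polynomial | $EX^4<\infty$ |

For instance, Student's distribution with four degrees of freedom is admissible for every $L^q$ with $q<\infty$. It is admissible for $\exp L^\beta$ exactly when $\beta<4$.

## 4. Proofs of main results

We drop the row index and write $S=g_n-Eg_n=\sum_iW_i\varepsilon_i$. All estimates are for large $n$.

*Proof of Theorem 3.1.* Clearly (i) implies (ii). Taking $s=1$ in (3.2) gives the hypothesis of Lemma 2.6. That lemma gives $b_n(s)\le C\delta_n\log(e/s)$, which proves the last assertion of the theorem. The rest of the proof has three steps.

**Step 1: (iii) implies (i).** By $(A_3)$ it suffices to treat $S$. After splitting the weights into positive and negative parts and dividing by a constant, we may assume that $0\le W_i\le1/k$ and $\sum_iW_i\le1$.

Take $\tau$ from Lemma 2.6, let $T$ be as in Lemma 2.5, and put $\varepsilon_i''=\varepsilon_i-\pi_\tau(\varepsilon_i)$. Since $E\varepsilon_i=0$,

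$$S=T+\sum_iW_i\varepsilon_i''-\sum_iW_iE\varepsilon_i''. \tag{4.1}$$

The last sum is bounded uniformly in $x$ by $C_0E(|X|-\tau)^+=o(r_n)$. Lemma 2.5 with $\ell=(\lambda+3)\log n$ shows that, outside an event of probability $O(n^{-2})$,

$$\|T\|\le C\{\|b_n\|_{\mathcal E}+B_n(\ell)+\tau\ell/k\}=o(r_n).$$

Fix an integer $L\ge(\lambda+2)/\eta$. By Lemma 2.3(ii), fewer than $2L$ of the $\varepsilon_i''$ are nonzero, outside an event of probability $O(n^{-2})$. In that case

$$\Big\|\sum_iW_i\varepsilon_i''\Big\|\le2L\max_i|\varepsilon_i|\,\|W_i\|. \tag{4.2}$$

Put $s_i=\max\{k\int W_i\,d\mu,\ k/n\}$. Then $k/n\le s_i\le1$ and $\sum_is_i\le2k$. By Lemma 2.2(ii), $\|W_i\|\le\varphi(s_i)/k$. Hence

$$P\Big(\max_i|\varepsilon_i|\,\|W_i\|>\varepsilon r_n\Big)\le C_0\sum_iP(|X|\varphi(s_i)>\varepsilon kr_n)\le C_0\sum_i\frac{s_i}kJ_n(\varepsilon)\le2C_0J_n(\varepsilon).$$

Therefore $\sum_nP(\|S\|>(2L+1)\varepsilon r_n)<\infty$ for all $\varepsilon>0$, which is (i).

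**Step 2: (ii) implies (3.2).** Let $\kappa=\lfloor k/2\rfloor$, so that $\kappa\ge k/4$. Fix $\varepsilon>0$. Choose $s\in[k/n,1]$ at which the expression defining $J_n(\varepsilon)$ is at least $J_n(\varepsilon)/2$. With $m=\lfloor1/s\rfloor$, we have $k/(8s)\le m\kappa\le n$.

Take $m$ disjoint blocks of $\kappa$ indices, and divide $[0,1]$ into $m$ equal intervals. On the $j$th interval, give weight $1/\kappa$ to each index of the $j$th block. These weights are allowed in (ii). Each of the $m\kappa$ indices used has $\|W_i\|=\varphi(1/m)/\kappa\ge\varphi(s)/k$.

For independent symmetric random vectors $V_i$, Lévy's inequality states that

$$P\Big(\max_i\|V_i\|>y\Big)\le2P\Big(\Big\|\sum_iV_i\Big\|>y\Big); \tag{4.3}$$

see Ledoux and Talagrand (1991, Proposition 2.3). It gives $2P(\|S\|>\varepsilon r_n)\ge1-e^{-J_n(\varepsilon)/16}$. The left side is summable by (ii), so (3.2) holds.

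**Step 3: (ii) implies (3.3).** By Step 2, we may take $\tau$ and $\delta_n$ from Lemma 2.6. Keep $\kappa=\lfloor k/2\rfloor$, and now put $m=\lfloor n/\kappa\rfloor$, so that $m\ge\max(2,D)$.

Take $\kappa$ disjoint blocks of $m$ indices. Divide $[0,1]$ into $m^\kappa$ equal intervals, one for each way of selecting one index from every block. On each interval, give weight $1/\kappa$ to the selected indices. These weights are allowed in (ii). Under $\mu$, the selections from the blocks are independent and uniform.

Represent the errors as $\varepsilon_i=\zeta_iQ(\omega_i)$, with independent symmetric signs $\zeta_i$ and uniform variables $\omega_i$. Put $\varepsilon_i'=\pi_\tau(\varepsilon_i)$ and $S'=\sum_iW_i\varepsilon_i'$. By Lemma 2.6, $P(\max_i|\varepsilon_i|>\tau)\to0$.

We claim that, for a sufficiently large constant $K$,

$$P\Big(\mu\{S'>B_n(t)/40\}>e^{-4t}\Big)\ge\frac12\quad\text{whenever }t\ge1\text{ and }B_n(t)\ge K\delta_n. \tag{4.4}$$

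Choose $f$ in (2.1) with $\int Qf\ge\frac34B_n(t)$. Since $DE(|X|-\tau)^+\le C\delta_n$, for large $K$ we have

$$\Gamma:=\int(Q\wedge\tau)f\ge B_n(t)/2.$$

Put $h_i=1+f(\omega_i)I(\zeta_i=1)$, and let $H_j\ge1$ be the average of the $h_i$ over block $j$. Define a random probability measure $\nu$ on the selections as follows. The blocks remain independent, and index $i$ of block $j$ is selected with probability $h_i/(mH_j)$.

We first bound the relative entropy $\mathcal K$ of $\nu$ with respect to $\mu$. It is the sum of the block entropies $\mathcal K_j\ge0$. Using $H\log H\ge H-1$ and $\log h\le h-1$, and summing over $i$ in block $j$, we get

$$\mathcal K_j\le H_j\mathcal K_j=\frac1m\sum_ih_i\log h_i-H_j\log H_j\le\frac1m\sum_i(h_i-1)\log h_i.$$

Thus $E\mathcal K\le\frac\kappa2\int f\log(1+f)\le t/4$, and so $P(\mathcal K>t)\le1/4$.

Next, draw the errors and then draw a selection from $\nu$. Under this joint law, the selected truncated errors $\xi_1,\dots,\xi_\kappa$ are independent and identically distributed, and $S'$ is their average. Let the first block be $\{1,\dots,m\}$, and put $f_1=f(\omega_1)$ and $H'=1+m^{-1}\sum_{i=2}^m(h_i-1)$. By exchangeability, and then averaging over $\zeta_1$,

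$$E\xi_1=E\frac{h_1\varepsilon_1'}{H_1}=\frac12E\Big[(Q(\omega_1)\wedge\tau)\Big(\frac{1+f_1}{H'+f_1/m}-\frac1{H'}\Big)\Big].$$

Since $m\ge2$, $H'\ge1$ and $f_1\le m$,

$$\frac{1+f_1}{H'+f_1/m}-\frac1{H'}=\frac{f_1(1-1/(mH'))}{H'+f_1/m}\ge\frac{f_1}{2(H'+1)}.$$

The variable $H'$ is independent of $\omega_1$, and $EH'\le3/2$. Jensen's inequality therefore gives $E\xi_1\ge\Gamma/10$. Also $E\xi_1^2\le E[h_1(\varepsilon_1')^2]\le EX^2+\tau\Gamma$. By Chebyshev's inequality, the joint probability of $S'\le\Gamma/20$ is at most

$$\frac{400(EX^2+\tau\Gamma)}{\kappa\Gamma^2}.$$

This is at most $1/8$ for large $K$, because $\Gamma\ge K\delta_n/2$. So the set $G=\{S'>\Gamma/20\}$ has $\nu(G)\ge1/2$ with probability at least $3/4$.

With probability at least $1/2$, we now have both $\nu(G)\ge1/2$ and $\mathcal K\le t$. The log-sum inequality for the partition $\{G,G^c\}$ gives $\mathcal K\ge\nu(G)\log(1/\mu(G))-\log2$. Hence $\log(1/\mu(G))\le2(t+\log2)<4t$, which proves (4.4).

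Put $\psi_n(s)=(b_n(s)/160-K'\delta_n)^+$, with $K'$ a large constant. Suppose that $\psi_n(s)>0$, and let $t=\frac14\log(1/s)$. Then $t\ge1$, because $B_n(4)\le C\delta_n$. Moreover $B_n(t)\ge b_n(s)/4\ge K\delta_n$. So (4.4) yields

$$P\big(\mu\{S'>\psi_n(s)\}>s\big)\ge\tfrac12\quad\text{whenever }\psi_n(s)>0. \tag{4.5}$$

In particular, $P((S')^*(s)\ge\psi_n(s))\ge1/2$ for every $s$.

Take $\chi$ from Lemma 2.2(iii) for $\psi_n$, and put

$$\Lambda=\int_0^1\psi_n\chi\,I\big((S')^*\ge\psi_n\big).$$

Then $\Lambda\le\|S'\|$, $0\le\Lambda\le\int\psi_n\chi$ and $E\Lambda\ge\frac12\int\psi_n\chi$. Hence $\Lambda\ge\frac14\int\psi_n\chi$ with probability at least $1/3$, and so

$$P\big(\|S'\|\ge\|\psi_n\|_{\mathcal E}/8\big)\ge1/3.$$

By (ii), $\|S'\|/r_n\to0$ in probability. Therefore $\|\psi_n\|_{\mathcal E}=o(r_n)$. Since $b_n\le160(\psi_n+K'\delta_n)$, (3.3) follows. □

*Proof of Corollary 3.3.* Put $\varphi_j=\varphi(2^{-j})$. Condition (3.4) is equivalent to $\sum_{j\ge0}2^j\varphi_j^{1+p}<\infty$.

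Suppose that it holds. Then $\varphi_j$ decays geometrically, so $\|\log(e/s)\|_{\mathcal E}\le\sum_j(j+2)\varphi_j<\infty$, and only (3.2) has to be checked. Splitting the range of $s$ dyadically and using (2.5), we obtain

$$\sum_nJ_n(\varepsilon)\le\sum_j2^{j+1}\sum_nk_nP(|X|\varphi_j>\varepsilon k_n)\le2\varepsilon^{-1-p}E|X|^{1+p}\sum_j2^j\varphi_j^{1+p}. \tag{4.6}$$

Conversely, (3.2) with $s=1$ implies $E|X|^{1+p}<\infty$.

Now let $p>1$, and suppose that (3.4) fails. With $\sup\emptyset=0$, put

$$F(y)=\sum_n\sup\{k_n/s:\ k_n/n\le s\le1,\ y\varphi(s)>k_n\}.$$

Fix $L$. Once $k_n/n\le2^{-L}$, the $n$th term is at least $\frac12\sum_{j=0}^L2^jk_nI(k_n<y\varphi_j)$. Hence

$$\liminf_{y\to\infty}\frac{F(y)}{y^{1+p}}\ge\frac p{2(p+1)}\sum_{j=0}^L2^j\varphi_j^{1+p}.$$

As $L$ is arbitrary, $F(y)/y^{1+p}\to\infty$. Choose $1\le y_1<y_2<\cdots$ with $F(y_l)\ge4^ly_l^{1+p}$. Let $X$ take the value $y_l$ with probability $2^{-l}y_l^{-1-p}$, and the value $0$ otherwise. Then $E|X|^{1+p}=1$, but $\sum_nJ_n(1)\ge P(X=y_l)F(y_l)\ge2^l$ for every $l$. So (3.2) fails. □

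*Proof of Corollary 3.5.* Since $\log(e/s)\in L^q$, only (3.2) matters. Put $a=1/p-\gamma$, so that $aq_0=1+1/p$ and

$$J_n(\varepsilon)=\sup_{k/n\le s\le1}(k/s)P(|X|s^{1/q}>\varepsilon n^a).$$

If $q<q_0$, the argument of (4.6) bounds $\sum_nJ_n(\varepsilon)$ by $CE|X|^{q_0}\sum_j2^{j(1-q_0/q)}$. Necessity follows by taking $s=1$.

If $q>q_0$, define $\rho$ by $2/\rho=a+(1-1/p)/q$. This is the exponent in the statement, and $\rho<q$. Splitting according to $2^jk/n\le s\le2^{j+1}k/n$ gives

$$\sum_nJ_n(\varepsilon)\le\sum_{j\ge0}2^{-j}\sum_nnP\big(2^{(j+1)/q}|X|>\varepsilon n^{2/\rho}\big)\le CE|X|^\rho\sum_{j\ge0}2^{-j(1-\rho/q)}.$$

Necessity follows by taking $s=k/n$.

If $q=q_0$, the substitution $y=\varepsilon n^as^{-1/q}$ gives

$$J_n(\varepsilon)=\frac{1}{\varepsilon^qn}\sup_{\log y\in\Delta_n}y^qP(|X|>y),\qquad \Delta_n=\Big[a\log n+\log\varepsilon,\ \frac2q\log n+\log\varepsilon\Big].$$

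Here $a<2/q<2a$, because $p>1$. So for large $n$, the interval $\Delta_n$ meets at most two of the intervals $[2^j,2^{j+1}]$. For large $j$, the sum of $1/n$ over those $n$ for which $\Delta_n$ meets $[2^j,2^{j+1}]$ is at most $C2^j$. The sum over those $n$ for which $\Delta_n$ contains a prescribed point of that interval is at least $c2^j$. Prescribe a point where half of the $j$th supremum in the statement is reached. It follows that the two series converge together. □

*Proof of Corollary 3.6.* Here $\varphi(s)\asymp\log^{-1/\beta}(e/s)$. Put

$$\Psi(y)=\sum_nnI\big(k_n\log^{1/\beta}(eD_n)<y\big).$$

Then $\Psi(y)\asymp y^{2p}\log^{-2p/\beta}y$ as $y\to\infty$. Taking $s=1/D$ shows that (3.2) implies (3.5). Conversely, if $s\le1$ and $2^j/D\le s\le2^{j+1}/D$, then $\log(eD)\le(j+2)\log(e/s)$. Hence

$$\sum_nJ_n(\varepsilon)\le\sum_{j\ge0}2^{-j}E\Psi\big(C(j+2)^{1/\beta}|X|/\varepsilon\big),$$

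which is finite under (3.5). Thus (3.2) is equivalent to (3.5).

Condition (3.3) now reads

$$\sup_{t\ge0}B_n(t)(1+t)^{-1/\beta}\to0. \tag{4.7}$$

We claim that (4.7) is equivalent to (3.6) whenever $\beta>2$ and $\rho:=\beta(p-1)>2$. Put $Q_0(s)=s^{-1/\rho}\log^{1/\beta}(e/s)$. By inversion, (3.6) says that $Q(s)=o(Q_0(s))$ as $s\to0$. Note also that $D^{1/\rho}=k^{1/\beta}$.

Assume (4.7). The choice $f=DI_{(0,1/D)}$ gives

$$Q(1/D)\le B_n(k\log(1+D))=o(Q_0(1/D)).$$

Since $Q$ is monotone and $D_{n+1}/D_n\to1$, (3.6) follows.

Assume (3.6), and let $f$ be allowed in (2.1). By (2.2),

$$\int f\le\min\{1,\sqrt{2t/k}+2t/k\}\le C(t/k)^{1/\beta}.$$

Let $G=\{f>k^{1/\beta}\}$. Off $G$ we have $f^2\le k^{1/\beta}\min(f,f^2)$. As $Q_0\in L^2$,

$$\int_{G^c}Q_0f\le Ck^{1/(2\beta)}\min(1,2t/k)^{1/2}\le Ct^{1/\beta}.$$

The mass $w=\int_Gf$ is at most $\min\{1,\beta t/(k\log k)\}$. Since $Q_0$ decreases, $f\le D$ and $1-1/\rho>1/\beta$, we have for $w>0$

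$$\int_GQ_0f\le D\int_0^{w/D}Q_0\le Ck^{1/\beta}w^{1-1/\rho}\log^{1/\beta}(eD/w)\le C(kw\log k)^{1/\beta}\le Ct^{1/\beta}.$$

For each $\varepsilon>0$ there is $K_\varepsilon$ with $Q\le K_\varepsilon+\varepsilon Q_0$. Hence $B_n(t)\le C(K_\varepsilon k^{-1/\beta}+\varepsilon)t^{1/\beta}$. This gives (4.7) and proves the claim.

If $\beta>\beta_0$, the claim applies, and (3.6) implies (3.5) because $\rho>2p$. If $\beta=\beta_0$, the claim applies, and (3.5) implies (3.6) because $\rho=2p$ and $2p/\beta=p-1$. If $\beta<\beta_0$, choose $\beta'\in(\beta,\beta_0)$ with $\beta'>2$ and $\beta'(p-1)>2$. Then (3.5) implies (3.6) for $\beta'$. This gives (4.7) for $\beta'$, and hence for $\beta$. □

*Proof of Theorem 3.7.* Assume (3.7), and repeat Step 1 of the proof of Theorem 3.1. The reduction to nonnegative weights preserves $(A_4)$. Apply Lemma 2.5 with $\mu$ uniform on at most $N_n$ points of $A$ that represent the centers. The maximum of $|T|$ over these points is $T^*(1/(2N_n))$. Passing from any $x$ to its center changes $T$ by at most $2\tau/k$. So, outside an event of probability $O(n^{-2})$,

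$$\sup_A|T|\le C\{B_n(\log N_n)+B_n(\ell)+\tau\ell/k\}=o(r_n).$$

The right side of (4.2) is at most $2L\max_i|\varepsilon_i|/k$, which the series in (3.7) controls. This proves (i), and hence (ii).

Conversely, assume (ii). Step 2 with $\varphi\equiv1$ and $s=k/n$ uses at most $n\le N_n$ distinct weight vectors. It gives the first condition in (3.7).

Now take the construction of Step 3, and suppose that $\psi_n(1/N_n)>0$. Draw $N_n$ independent points from $\mu$, independently of the errors. By (4.5), $S'$ exceeds $\psi_n(1/N_n)$ at one of them with probability at least $(1-e^{-1})/2$. By Fubini's theorem, the same bound holds for some fixed choice of $N_n$ points. Assign their weight vectors to $N_n$ intervals that partition $[0,1]$. For the remaining $n$, use the weights $1/n$. These weights satisfy $(A_4)$, so (ii) forces $\psi_n(1/N_n)=o(r_n)$. Hence $B_n(\log N_n)=o(r_n)$. □

*Proof of Theorem 3.8.* Let $\kappa=\lfloor k\rfloor$. For $x\in[0,1]$, the weight $W_i(x)$ equals $1/\kappa$ if $|x-i/n|\le(\kappa-1)/(2n)$, and it vanishes if $|x-i/n|>\kappa/n$. Hence the bias tends to zero uniformly. Moreover, uniformly in $i$,

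$$\|W_i\|_q^q\asymp k^{1-q}/n=n^{-2q/\rho}. \tag{4.8}$$

For independent symmetric errors, (4.3) and (4.8) show that complete consistency implies $\sum_nnP(|X|>Cn^{2/\rho})<\infty$. By (2.5), this means $E|X|^\rho<\infty$.

Sufficiency for $q>1+p$ follows from Corollary 3.5. Let $q\le1+p$, so that $\rho\ge\max(2,q)$. We use (4.1) with $\tau=k^{3/4}$ and put $\ell=(\lambda+3)\log n$. The last sum in (4.1) tends to zero uniformly.

Apply Lemma 2.5 to the variables $\pi_\tau(\varepsilon_i)$, which are dominated by $|X|\wedge\tau$. By Lemma 2.4(i), the functional (2.1) of $|X|\wedge\tau$ is at most $C\sqrt{t/k}+2tk^{-1/4}$. It follows that $\|T\|_q\to0$ completely.

We have $\kappa P(|X|>\tau)\le Ck^{-1/2}$. By Lemma 2.3(ii) with $L$ large, every window of $\kappa$ consecutive indices contains fewer than $2L$ nonzero $\varepsilon_i''$, outside events with summable probabilities. In that case, Hölder's inequality and (4.8) give

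$$\Big\|\sum_iW_i\varepsilon_i''\Big\|_q^q\le Cn^{-2q/\rho}\sum_i|\varepsilon_i''|^q. \tag{4.9}$$

Put $v=n^{3/(2\rho)}$. Then

$$\sum_i|\varepsilon_i''|^q\le\sum_i(|\varepsilon_i''|\wedge v)^q+\sum_i|\varepsilon_i|^qI(|\varepsilon_i|>v).$$

By Lemma 2.3(i), outside events with summable probabilities, the first sum on the right is at most

$$2C_0nE[((|X|-\tau)^+)^q]+2v^q\ell=o(n^{2q/\rho}).$$

Here we used $E|X|^q<\infty$ and $2q/\rho\ge1$.

Since $nP(|X|>v)=O(n^{-1/2})$, Lemma 2.3(ii) shows that the second sum has a bounded number of nonzero terms, again outside events with summable probabilities. Finally, $n^{-2/\rho}\max_i|\varepsilon_i|\to0$ completely by (2.5). So the right side of (4.9) tends to zero completely, and the theorem follows. □
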